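# DUALITY GAPS AND BARRIER HEIGHTS IN MINIMIZATION UNDER VECTOR-VALUED CRITERIA

Claude

*Autonomous unpublished manuscript*

## Introduction

A problem with $p$ criteria is usually attacked by minimizing their weighted sums. Da Cunha and Polak [1] justified this practice for convex problems in linear topological spaces. Every Pareto optimum then minimizes a sum with nonnegative weights. Under compactness and regularity assumptions it is also a limit of minimizers for strictly positive weights, as in the theorem of Arrow, Barankin and Blackwell [2]. These results do not cover the nonlinear control problem for which [1] derives necessary conditions. They leave open how much the weighting method can lose without convexity, and what causes the loss.

Earlier answers are of two kinds. The first gives conditions under which nothing is lost: quasi-convexity [3], contractible solution sets [4], connected sublevel sets when the weight ranges over an interval [5], or a continuous choice of minimizers [6]. The second estimates the loss for problems of special form, notably separable ones [7], [8].

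In this paper we estimate the loss for arbitrary continuous criteria, bounded below, on an arbitrary topological space. The $k$-th *barrier* of a function measures how far one must climb in order to fill a $k$-dimensional hole in a sublevel set. For $k=0$ it is the height of a mountain pass. Let $\beta_k$ be the supremum of the $k$-th barriers of the normalized, strictly positively weighted sums. We prove that the loss is at most
$$\beta_0+\beta_1+\dots+\beta_{p-2},$$
and that equality can occur for every choice of these $p-1$ numbers. The estimate follows from a minimax inequality, Theorem 1, which is sharp in the same sense. It requires no convexity in either variable, provided that one of them ranges over a compact contractible polyhedron.

Section II derives a bound independent of the horizon for control systems with bounded running costs and a continuous steering rule. Section III extends the scalarization theorems of [1] and proves a converse estimate. In particular, for quasi-convex criteria the weighting method loses nothing if and only if $\beta_0,\dots,\beta_{p-2}$ vanish.

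Several ideas in the proofs are classical. The use of acyclic sets with a trace formula goes back to Eilenberg and Montgomery [9], construction over successive skeleta is familiar from Michael [10], and Lemma 2 is a variant of Meshulam's homological Sperner lemma [11]. Barriers are lengths of bars in persistent homology, and errors add up over dimensions in a similar way in the approximate nerve theorem [12]. Section III is related to Aumann's characterization of convex sets by their sections [13] and to the projected barcodes of [14]. To our knowledge, the inequalities proved here and their sharpness are new.

## I. The Basic Problem and a Minimax Inequality

Let $A$ be a nonempty topological space, let $p\ge2$, and let $h:A\to E^p$ be continuous and bounded below. Inequalities between vectors, strict or not, are componentwise, and $e=(1,\dots,1)$. Let $\Lambda$ be the set of all $\lambda>0$ in $E^p$ with $\sum\lambda^i=1$, and let $\bar\Lambda$ be its closure.

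**Basic Problem:** Find the points $\hat x\in A$ for which $h(x)\le h(\hat x)$, $x\in A$, implies $h(x)=h(\hat x)$.

All chains have coefficients modulo 2. We include an empty simplex $\emptyset$, of dimension $-1$, which lies in every set and is the boundary of every point. Thus a $0$-cycle consists of an even number of points, and the cycle $\emptyset$ bounds in a set exactly when that set is nonempty. The support of a singular chain $c$ is denoted by $|c|$. The standard facts we use are in [15] and [16].

**Definition 1:** Let $f$ be a continuous real function on $A$ and let $k\ge0$. The *barrier* $b_k(f)\in[0,\infty]$ is the infimum of the numbers $s\ge0$ such that, for every $t$, every $k$-cycle in $\{f<t\}$ bounds in $\{f<t+s\}$.

Since cycles have compact support, a finite infimum is attained. Adding a constant to $f$ does not change its barriers. If $A$ can be contracted to a point by a homotopy along which $f$ never rises more than $s$ above its initial value, then $b_k(f)\le s$ for all $k$.

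**Definition 2:** Let $K=\{y\in E^p\mid y>z\text{ for some }z\in\operatorname{co}h(A)\}$. The *gap* $\gamma\in[0,\infty]$ of the Basic Problem is the infimum of the numbers $s\ge0$ such that
$$\{x\in A\mid h(x)<y+se\}\text{ is nonempty for every }y\in K. \tag{1}$$

Since $K$ is open, a finite infimum is again attained. The optimal values of the weighted sums determine $K$, and $\gamma$ measures how far $K$ overstates what is attainable.

Our first step is to fit together chains chosen separately for the different values of a parameter. For a simplex $\sigma$ of a triangulation, $\operatorname{St}\sigma$ denotes the union of the closed simplices containing $\sigma$.

**Lemma 1:** Let $P$ be a compact polyhedron of dimension at most $d$, let $F:A\times P\to E^1$ be continuous, and put $A(\lambda,t)=\{x\mid F(x,\lambda)<t\}$. Let $c$ be a $k$-cycle in $A$, $k\ge-1$, and let $t_0\le\dots\le t_d$. Suppose that for every $\lambda\in P$,

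(a) $c$ bounds in $A(\lambda,t_0)$;

(b) for $j=1,\dots,d$, every $(k+j)$-cycle in $A(\lambda,t_{j-1})$ bounds in $A(\lambda,t_j)$.

Then every triangulation of $P$ has a subdivision $T$ which admits a linear map $C$, from its simplicial chains to the singular chains of $A$, raising dimensions by $k+1$, such that $C(\emptyset)=c$, $\partial C=C\partial$, and
$$|C(\sigma)|\subset A(\lambda,t_j)\quad\text{whenever }\dim\sigma=j\ge0\text{ and }\lambda\in\operatorname{St}\sigma. \tag{2}$$

**Proof:** Suppose that $C$ has been defined, with these properties, on the simplices of dimension less than $j$ of a triangulation $T$. For $j=0$ this only means setting $C(\emptyset)=c$.

Let $\sigma$ be a $j$-simplex and let $\lambda\in\operatorname{St}\sigma$. If $j=0$, then $C(\partial\sigma)=c$. If $j>0$, then $C(\partial\sigma)$ is a $(k+j)$-cycle in $A(\lambda,t_{j-1})$. In both cases it bounds a chain in $A(\lambda,t_j)$. This chain has compact support, so it also serves for all parameters near $\lambda$. By Lebesgue's covering lemma there is a $\delta>0$ such that, for each $j$-simplex $\sigma$ and each subset of $\operatorname{St}\sigma$ of diameter less than $\delta$, one chain serves for the whole subset.

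Choose a subdivision $T'$ in which the stars of vertices have diameter less than $\delta$. Send each vertex of $T'$ to a vertex of the smallest simplex of $T$ containing it. This defines a simplicial map $\pi$ with $\operatorname{St}\sigma'\subset\operatorname{St}\pi(\sigma')$ for every simplex $\sigma'$ of $T'$. Let $\pi_\#$ be its chain map, and put $C'=C\pi_\#$ in dimensions less than $j$.

Now let $\sigma'$ be a $j$-simplex of $T'$. If $\pi_\#\sigma'=0$, put $C'(\sigma')=0$. If $\pi_\#\sigma'=\sigma$, let $C'(\sigma')$ be a chain with boundary $C(\partial\sigma)$ which serves for all of $\operatorname{St}\sigma'$. Then (2) holds, and
$$\partial C'(\sigma')=C(\partial\pi_\#\sigma')=C'(\partial\sigma').$$
The induction ends with $j=d$. ∎

**Theorem 1:** Let $A$ be any nonempty topological space, let $Y$ be a compact contractible polyhedron of dimension $d$, and let $F:A\times Y\to E^1$ be continuous. Suppose that the numbers
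$$\alpha_k=\sup_{\lambda\in Y}b_k(F(\cdot,\lambda)),\qquad \alpha_k'=\sup_{x\in A}b_k(-F(x,\cdot))$$
are finite for $0\le k<d$. Then
$$\inf_{x\in A}\max_{\lambda\in Y}F(x,\lambda)\ \le\ \sup_{\lambda\in Y}\inf_{x\in A}F(x,\lambda)+\sum_{k=0}^{d-1}(\alpha_k+\alpha_k'). \tag{3}$$

**Proof:** Write $\alpha=\sum_{k<d}\alpha_k$ and $\alpha'=\sum_{k<d}\alpha'_k$. If (3) fails, there is a real $t$ such that
$$\sup_\lambda\inf_xF+\alpha<t<\inf_x\max_\lambda F-\alpha'. \tag{4}$$
Apply Lemma 1 with $c=\emptyset$, $t_0=t-\alpha$ and $t_j=t_{j-1}+\alpha_{j-1}$. Hypothesis (a) follows from the first inequality in (4). We obtain a triangulation $T$ of $Y$ and a chain map $C$ such that, for each nonempty simplex $\sigma$,
$$F(x,\lambda)<t\quad\text{for }x\in|C(\sigma)|,\ \lambda\in\operatorname{St}\sigma. \tag{5}$$

The finitely many singular simplices occurring in the chains $C(\sigma)$, together with their faces, form a $\Delta$-complex $Z$ of dimension at most $d$, with a continuous map $\iota:Z\to A$. We regard each $C(\sigma)$ as a chain of $Z$. After two barycentric subdivisions $Z$ is a simplicial complex.

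We now apply Lemma 1 with the roles of the variables exchanged. The parameter space is $Z$, the chains lie in $Y$, the function is $-F(\iota z,\lambda)$, and the levels run from $-t-\alpha'$ to $-t$ in steps $\alpha'_0,\dots,\alpha'_{d-1}$. Hypothesis (a) follows from the second inequality in (4). We obtain a subdivision of $Z$ and a chain map $C'$ such that, for each nonempty simplex $\rho$ of this subdivision,
$$F(\iota z,\lambda)>t\quad\text{for }z\in\rho,\ \lambda\in|C'(\rho)|. \tag{6}$$

Let $D(\sigma)$ be the result of subdividing $C(\sigma)$ and applying $C'$. Then $D$ is a chain map from the simplicial chains of $T$ to the singular chains of $Y$, and $D(\emptyset)=\emptyset$. By (6), every $\lambda\in|D(\sigma)|$ satisfies $F(x,\lambda)>t$ for some $x\in|C(\sigma)|$. Hence, by (5),
$$|D(\sigma)|\text{ does not meet }\operatorname{St}\sigma. \tag{7}$$

The simplices of the chains $D(\sigma)$ form in turn a finite complex, with a map $\kappa$ into $Y$. After subdivision, $\kappa$ has a simplicial approximation $\kappa'$ into $T$, so that $\kappa'(z)$ lies in the smallest closed simplex containing $\kappa(z)$. Subdividing $D(\sigma)$ and applying $\kappa'_\#$, we obtain a chain map $D'$ of the simplicial chain complex of $T$ into itself.

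If a nonempty simplex $\sigma$ occurred in $D'(\sigma)$, there would be a point $z$ with $\kappa(z)\in|D(\sigma)|$ and $\kappa'(z)$ in the relative interior of $\sigma$. Then $\kappa(z)\in\operatorname{St}\sigma$, contrary to (7). Thus $D'$ has trace $0$ in every dimension $j\ge0$, and trace $1$ in dimension $-1$. But $Y$ is contractible, so this chain complex is exact, and by Hopf's trace formula the traces must sum to $0$ modulo 2. This contradiction proves (3). ∎

**Corollary 1:** Let $A$ be compact, let $Y$ be any nonempty convex subset of $E^d$, and let $F$ be continuous, and quasi-concave in $\lambda$. Then
$$\inf_x\sup_\lambda F\le\sup_\lambda\inf_xF+\alpha_0+\dots+\alpha_{d-1}. \tag{8}$$

**Proof:** We may assume that the right side, $w$, is finite. On any convex polytope $P\subset Y$ the superlevel sets of $F(x,\cdot)$ are convex, so the numbers $\alpha_k'$ vanish. By Theorem 1 and compactness, the closed set $\{x\mid\max_PF(x,\cdot)\le w\}$ is nonempty. These sets have the finite intersection property, and hence a common point. ∎

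In particular, for a continuous scalar problem with $m$ equality or inequality constraints on a compact space, the Lagrangian duality gap is at most $\alpha_0+\dots+\alpha_{m-1}$, the barriers being those of the Lagrangians.

We return to the Basic Problem and define
$$\beta_k=\sup_{\lambda\in\Lambda}b_k(\langle\lambda,h\rangle). \tag{9}$$

The supremum is unchanged if $\Lambda$ is replaced by $\bar\Lambda$. To see this, we may assume that $h\ge0$ and $\beta_k<\infty$. For $\lambda\in\bar\Lambda$, a $k$-cycle in $\{\langle\lambda,h\rangle<t\}$ lies in $\{\langle\lambda+\varepsilon e,h\rangle<t\}$ for all small $\varepsilon>0$. It therefore bounds in $\{\langle\lambda+\varepsilon e,h\rangle<t+(1+p\varepsilon)\beta_k\}$, and on this set $\langle\lambda,h\rangle$ obeys the same bound.

**Theorem 2:** For continuous criteria, bounded below, on any nonempty topological space,
$$\gamma\le\beta_0+\beta_1+\dots+\beta_{p-2}. \tag{10}$$

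**Proof:** Assume that the right side is finite, and let $y\in K$. Apply Theorem 1 with $Y=\bar\Lambda$ and $F(x,\lambda)=\langle\lambda,h(x)-y\rangle$. Here $d=p-1$, $\alpha_k=\beta_k$ and $\alpha'_k=0$. Since $y\in K$, we have $\sup_\lambda\inf_xF<0$. Hence some $x$ satisfies $\max_i(h^i(x)-y^i)<\beta_0+\dots+\beta_{p-2}$. ∎

**Examples:** (i) For convex criteria on a convex set, all barriers vanish.

(ii) Let $A$ be a finite product of convex sets and let $h(x)=\sum_jh_j(x_j)$. Suppose that each $h_j$ is continuous and bounded below, and that
$$h_j((1-s)a+sb)\le(1-s)h_j(a)+sh_j(b)+\rho e,\qquad 0\le s\le1.$$
Move the coordinates, one at a time, along segments to approximate minimizers of the functions $\langle\lambda,h_j\rangle$. This contraction raises $\langle\lambda,h\rangle$ by at most $\rho+\varepsilon$, with $\varepsilon$ arbitrarily small. Hence $\gamma\le(p-1)\rho$ for any number of summands, an estimate of the type given in [7] and [8].

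(iii) Let the criteria be Rayleigh quotients on a real or complex projective space. Each nonempty sublevel set of a weighted sum deforms onto a projective subspace. Hence $\beta_0=0$ in the real case and $\beta_0=\beta_1=0$ in the complex case. Thus $\gamma=0$ for two real or three Hermitian forms, which are known forms of the S-lemma [17].

We now show that no better estimate in terms of these barriers is possible.

**Theorem 3:** Let $d=p-1$, and let $a_k,a'_k$, $0\le k<d$, be arbitrary nonnegative numbers. There exist compact contractible polyhedra $A,Y$ of dimension $d$ and a continuous $F$ for which $\alpha_k=a_k$, $\alpha_k'=a_k'$, and (3) is an equality. There also exist $p$ affine criteria on $A$ for which $\beta_k=a_k$ and (10) is an equality.

**Proof:** Put $s_j=a_0+\dots+a_{j-1}$, with $s_0=0$. For $x\in\bar\Lambda$, let $j(x)$ be the dimension of the smallest face containing $x$, and let
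$$A=\{(x,s)\mid x\in\bar\Lambda,\ s_{j(x)}\le s\le s_d\}. \tag{11}$$
This is a $d$-dimensional complex with convex cells $\sigma\times\{s_j\}$ and $\sigma\times[s_j,s_{j+1}]$, where $\sigma$ is a face of $\bar\Lambda$ and $j\ge\dim\sigma$. Raising $s$ to $s_d$ shows that it is contractible.

We claim that $b_k(f)\le a_k$ for $k<d$ whenever $f(x,s)=s+\ell(x)$ with $\ell$ affine. Let $B_t$ be the union of the closed cells on which $f<t$, and consider a $k$-cycle in $\{f<t\}$. Lowering $t$ slightly, we may assume that $f\ne t$ at all vertices. Each cell not in $B_t$ then has a relative interior point at which $f>t$. Radial motion away from that point decreases $f$ on the part of the cell where $f<t$. Treating the cells in order of decreasing dimension, we deform the cycle into $B_t$.

The projection $(x,s)\mapsto x$ maps $B_t$ onto the simplicial complex
$$\Sigma_t=\{\sigma\mid \max_\sigma\ell+s_{\dim\sigma}<t\}.$$
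Its fibers are compact intervals, so by the Vietoris–Begle theorem it induces isomorphisms in homology, compatible with increasing $t$. The cone over a $k$-cycle of $\Sigma_t$, from a vertex of $\bar\Lambda$ minimizing $\ell$, lies in $\Sigma_{t+a_k}$. This proves the claim.

Construct $Y$ in the same way from the numbers $a_k'$, with partial sums $s_j'$. Choose $R\ge p^2(s_d+s_d')$ and define
$$F((x,s),(\lambda,s'))=s-s'+R(\langle\lambda,x\rangle-1/p).$$
By the claim, $\alpha_k\le a_k$ and $\alpha'_k\le a'_k$. Taking $s'=0$ and $\lambda$ a vertex, we obtain
$$\max_YF\ge s+R(\max_ix^i-1/p)\ge s_d, \tag{12}$$
because either $s=s_d$, or $x$ lies in a proper face and $\max_ix^i\ge1/(p-1)$. Similarly,
$$\min_AF\le-s'+R(\min_i\lambda^i-1/p)\le-s'_d.$$
Thus the two values in (3) differ by at least $\sum(a_k+a_k')$, and Theorem 1 forces equality throughout.

Finally, let $h^i(x,s)=s+R(x^i-1/p)$. The claim gives $\beta_k\le a_k$. The mean of $h$ over the $p$ points $(v,0)$, with $v$ a vertex, is zero, while $\max_ih^i\ge s_d$ by (12). Hence $\gamma\ge s_d$, and Theorem 2 forces equality. ∎

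**Remark:** Taking $a_0=0$ and $a_1>0$ shows that ordinary mountain passes do not control the gap when there are three or more criteria.

## II. An Application to Control over Long Horizons

**The Optimal Control Problem:** Let $z=(y,x)$, with $y\in E^p$ and $x\in E^n$, satisfy
$$\frac{dy}{dt}=c(t,x,u),\qquad \frac{dx}{dt}=f(t,x,u),\qquad t\ge t_0. \tag{13}$$
An *admissible arc* is an absolutely continuous solution of (13) with a measurable control $u(t)\in U$ and with $x(t)\in X$, where $U$ and $X$ are given sets. Let $A$ be the set of admissible arcs on $[t_0,t_f]$ with $z(t_0)=(0,x_0)$, $x_0\in X$, in the uniform topology. The criterion is $h(z)=y(t_f)$. We assume the following.

(i) There is a constant $\bar c$ such that $0\le c^i\le\bar c$ for $t\ge t_0$, $x\in X$, $u\in U$ and all $i$.

(ii) There is a $\theta>0$ such that, for all $s\ge t_0$ and $a,b\in X$, we are given an admissible arc $z_{s,a,b}$ on $[s,s+\theta]$ which starts at $(0,a)$ and ends with $x=b$. The value $z_{s,a,b}(s+r)$ is continuous in $(s,a,b,r)$.

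For example, (ii) holds for $dx/dt=f_0(t,x)+u$ when $X$ is compact and convex, $f_0$ and $c$ are bounded and continuous, and $U$ is a sufficiently large ball about the origin. One simply steers along segments.

**Theorem 4:** Under (i) and (ii), whatever the length of $[t_0,t_f]$,
$$\beta_k\le2\theta\bar c\ \text{ for all }k,\qquad \gamma\le2(p-1)\theta\bar c. \tag{14}$$
If $t_f-t_0\ge\theta$ and a feasible terminal condition $g(x(t_f))=0$ is imposed, the gap is at most $(2p-1)\theta\bar c$.

**Proof:** For $z,z'\in A$ and $s\in[t_0,t_f]$, define $z*_sz'\in A$ as follows. It follows $z$ until time $s$, then the arc given by (ii) from $x(s)$ to $x'(\min(s+\theta,t_f))$, and then the state and control of $z'$. It is stopped at time $t_f$, and its cost is accumulated along the three pieces.

By (ii), $z*_sz'$ is continuous in $(s,z)$. It equals $z$ for $s=t_f$ and does not depend on $z$ for $s=t_0$. For fixed $z'$ we therefore have a contraction of $A$.

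Outside $[s,s+\theta]$, the arcs $z*_sz'$ and $z'*_sz$ together incur the same running costs as $z$ and $z'$. Hence (i) gives
$$h(z*_sz')+h(z'*_sz)\le h(z)+h(z')+2\theta\bar c\,e. \tag{15}$$
Given $\lambda\in\Lambda$, let $z'$ minimize $\langle\lambda,h\rangle$ to within $\varepsilon$. Then $\langle\lambda,h(z'*_sz)\rangle\ge\langle\lambda,h(z')\rangle-\varepsilon$, so that
$$\langle\lambda,h(z*_sz')\rangle\le\langle\lambda,h(z)\rangle+2\theta\bar c+\varepsilon.$$
This bounds the barriers, and Theorem 2 bounds $\gamma$.

With a terminal condition, let $y$ belong to the set $K$ of the constrained problem. Since $c\ge0$, it also belongs to the set $K$ of the free problem on $[t_0,t_f-\theta]$. By (14), the latter has an arc of cost less than $y+2(p-1)\theta\bar c\,e$. Steering from its end to a point $b\in X$ with $g(b)=0$ adds at most $\theta\bar c\,e$. ∎

**Remark:** Thus the expected costs of any finite lottery over controls can be matched by one ordinary control, up to an error which does not grow with the horizon. Neither convexity nor time invariance is needed. Bounded errors obtained by cutting and splicing curves are known for periodic metrics from the work of Burago [18].

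## III. Comparison of the Vector-Valued Criterion with Its Weighted Sums

As in [1], let $L$ be the set of solutions of the Basic Problem. Let $M$ and $N$ be the sets of points which minimize $\langle\lambda,h\rangle$ for some $\lambda\in\Lambda$ and for some $\lambda\in\bar\Lambda$, respectively. A solution $\hat x$ is *regular* if no other point of $A$ has the same value of $h$.

**Theorem 5:** For every $\hat x\in L$ there is a $\lambda\in\bar\Lambda$ such that
$$\langle\lambda,h(\hat x)\rangle-\inf_A\langle\lambda,h\rangle\le\gamma\le\beta_0+\dots+\beta_{p-2}. \tag{16}$$
If $\beta_0=\dots=\beta_{p-2}=0$, then $L\subset N$. If in addition $A$ is compact, every regular solution lies in the closure of $M$.

**Proof:** Assume that $\gamma<\infty$. If $h(\hat x)-\gamma e$ belonged to $K$, then (1) would give a point with $h(x)<h(\hat x)$. Hence $h(\hat x)-\gamma e$ can be separated from the open convex set $K$. Since $K$ is stable under addition of nonnegative vectors, the normal can be taken in $\bar\Lambda$. With Theorem 2 this gives (16) and the inclusion $L\subset N$.

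Now let $\gamma=0$ and let $A$ be compact. For every $z\in\operatorname{co}h(A)$ there is then an $x$ with $h(x)\le z$. Hence $h(A)$ and $\operatorname{co}h(A)$ have the same minimal points. By [2], a minimal point of a compact convex subset of $E^p$ is a limit of points minimizing strictly positive linear functions over that set. These points are themselves minimal, so there are $x_n\in M$ with $h(x_n)\to h(\hat x)$. If $\hat x$ is regular, any cluster point of the $x_n$ equals $\hat x$. ∎

A small gap does not by itself imply small barriers, as one sees by taking all criteria equal. To obtain a converse we must also consider the sets $\{h<y\}$. These are the sublevel sets of the maximum of the shifted criteria, the second ordering discussed in [1].

**Definition 3:** For $k\ge0$, let
$$\tau_k=\sup_{y\in E^p}b_k\Big(\max_i(h^i-y^i)\Big).$$
Put $\tau_{-1}=\gamma$, $\tau_k=0$ for $k<-1$, and $\beta_{-1}=0$.

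For $k\ge0$ and $\tau_k<\infty$, every $k$-cycle in $\{h<y\}$ bounds in $\{h<y+\tau_ke\}$. By (1), the same holds for $k=-1$ when $y\in K$.

**Theorem 6:** For continuous criteria, bounded below, on any nonempty topological space,
$$\tau_k\le\beta_k+\beta_{k+1}+\dots+\beta_{k+p-1}\qquad(k\ge-1), \tag{17}$$
$$\beta_k\le\tau_k+\tau_{k-1}+\dots+\tau_{k-p+1}\qquad(k\ge0). \tag{18}$$
In particular, $\sup_k\beta_k$ and $\sup_{k\ge-1}\tau_k$ agree up to a factor $p$.

For the proof we need the following lemma.

**Lemma 2:** Let $U_1,\dots,U_p$ be open subsets of $A$, and let $c_\emptyset$ be a cycle in their intersection. Suppose that for each nonempty $I\subset\{1,\dots,p\}$ there is a chain $c_I$ in $\bigcup_{i\in I}U_i$, and that
$$\partial c_I=\sum_{i\in I}c_{I\setminus\{i\}}. \tag{19}$$
Then $c_\emptyset$ bounds in $\bigcap_iU_i$.

**Proof:** Apply the same iterated barycentric subdivision to all the chains. This preserves (19) and the homology class of $c_\emptyset$ in the intersection. We may thus assume that $c_I\in S_I$, where $S_I$ is spanned by the singular simplices lying in some $U_i$ with $i\in I$, and $S_\emptyset$ by those lying in every $U_i$.

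On $\bigoplus_IS_I$ define $(\delta a)_I=\sum_{i\in I}a_{I\setminus\{i\}}$. Then $\delta^2=0$ and $\delta\partial=\partial\delta$. We show that $\delta$ is exact, one singular simplex $s$ at a time. If $s$ lies in every $U_i$, choose any index $i_0$. Otherwise choose $i_0$ so that $s$ does not lie in $U_{i_0}$. In both cases the family $\{I\mid s\in S_I\}$ is closed under adding and removing $i_0$. On the coefficients of $s$, put $(Ha)_I=a_{I\cup\{i_0\}}$ if $i_0\notin I$, and $(Ha)_I=0$ otherwise. Then $\delta H+H\delta$ is the identity, which proves exactness.

Let $c^m=(c_I)_{|I|=m}$, so that $\partial c^{m+1}=\delta c^m$. Starting with $a^p=0$, we find $a^{p-1},\dots,a^0$ such that
$$c^m=\partial a^m+\delta a^{m-1}. \tag{20}$$
For $m=p$ this is possible because $\delta c^p=0$. If (20) holds for $m+1$, then
$$\delta(c^m+\partial a^m)=\partial(c^{m+1}+\delta a^m)=0,$$
and exactness gives (20) for $m$. For $m=0$ the last term is absent, so $c_\emptyset=\partial a^0$ with $a^0\in S_\emptyset$. ∎

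**Proof of Theorem 6:** In each inequality we may assume that the right side is finite.

For $k=-1$, (17) is Theorem 2. Let $k\ge0$ and let $c$ be a $k$-cycle in $\{h<y\}$. Apply Lemma 1 to the simplex $P=\bar\Lambda$, with $F=\langle\lambda,h-y\rangle$ and $t_j=\beta_k+\dots+\beta_{k+j}$. For nonempty $I$, let $c_I$ be the sum of the $C(\sigma)$ over the $(|I|-1)$-simplices $\sigma$ in the face of $\bar\Lambda$ spanned by $I$. Put $c_\emptyset=c$. Then (19) holds.

Each $x\in|c_I|$ satisfies $\langle\lambda,h(x)-y\rangle<t_{p-1}$ for some $\lambda$ in that face. It therefore lies in $U_i=\{h^i<y^i+t_{p-1}\}$ for some $i\in I$. By Lemma 2, $c$ bounds in $\{h<y+t_{p-1}e\}$. This proves (17).

To prove (18), let $\lambda\in\Lambda$, let $c$ be a $k$-cycle in $\{\langle\lambda,h\rangle<t\}$, and let $\varepsilon>0$. We shall cut $c$ into pieces lying in sets $\{h<y\}$ with $\langle\lambda,y\rangle=t$, and fill these in turn.

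After subdivision, every simplex $s$ of $c$ satisfies $\sum_i\lambda^i\max_sh^i<t$. For $\eta>0$, the hyperplanes $\lambda^iy^i\in\eta\mathbb Z$ divide $\Pi=\{y\mid\langle\lambda,y\rangle=t\}$ into convex cells of dimension at most $p-1$. For each nonempty simplex $s$ of $c$, or face of one, let $n_i(s)$ be the least integer with $\eta n_i(s)>\lambda^i\max_sh^i$, and put
$$Q(s)=\{y\in\Pi\mid\lambda^iy^i\ge\eta n_i(s),\ i=1,\dots,p\}.$$
Take $\eta$ so small that every $Q(s)$ is nonempty and every cell has diameter less than $\varepsilon$ in the maximum norm. Each $Q(s)$ is a convex union of cells and lies in $K$. It can only increase when $s$ is replaced by a face, and $h<y$ on $s$ for every $y\in Q(s)$. Let $Q(\emptyset)$ be the union of the closed cells which meet $K$.

We choose cellular chains $g(s)$ in $Q(s)$, of dimension $k-\dim s$. For a $k$-simplex $s$ of $c$, let $g(s)$ be a vertex. For the faces, in order of decreasing dimension down to $\emptyset$, we require
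$$\partial g(s)=\sum_{s'}[s':s]\,g(s'), \tag{21}$$
where $[s':s]$ is the coefficient of $s$ in $\partial s'$. The right side is a cycle, by $\partial c=0$ when $\dim s=k-1$, and by $\partial\partial=0$ thereafter. For $s\ne\emptyset$ it lies in the convex set $Q(s)$. For $s=\emptyset$ it lies in the convex subset $K\cap\Pi$ of $Q(\emptyset)$. Hence (21) can be solved.

For a cell $\sigma$, let $c_\sigma$ be the sum of those $s$ for which $\sigma$ occurs in $g(s)$. It has dimension $k-\dim\sigma$ and lies in $\{h<y\}$ for every $y\in\sigma$. Write $\rho\succ\sigma$ if $\sigma$ is a face of $\rho$ of codimension one. By construction and by (21),
$$c=\sum_{\dim v=0}c_v,\qquad \partial c_\sigma=\sum_{\rho\succ\sigma}c_\rho. \tag{22}$$

Fix a point $y_\sigma$ in each cell. Put $q=\min(p-1,k+1)$, $r_{q+1}=0$ and $r_j=r_{j+1}+\tau_{k-j}+\varepsilon$. Set $a_\sigma=0$ if $\dim\sigma>q$. For $j=q,\dots,0$ and $\dim\sigma=j$, we construct a chain $a_\sigma$ in $\{h<y_\sigma+r_je\}$ such that
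$$\partial a_\sigma=c_\sigma+\sum_{\rho\succ\sigma}a_\rho. \tag{23}$$
The right side is a $(k-j)$-cycle. This follows from (22), the inductive hypothesis, and the fact that exactly two cells lie between a cell and any of its faces of codimension two. If this cycle is zero we take $a_\sigma=0$, so only finitely many $a_\sigma$ are nonzero. Otherwise there are two cases.

If $j\le k$, the cycle lies in $\{h<y_\sigma+(r_{j+1}+\varepsilon)e\}$, and the definition of $\tau_{k-j}$ supplies $a_\sigma$. If $j=k+1$, the cycle is $\emptyset$ and $\sigma\subset Q(\emptyset)$. Then $y_\sigma+\varepsilon e\in K$, and (1) supplies $a_\sigma$.

Now sum (23) over the vertices. Every edge contributes twice, so $c=\partial\sum_va_v$. Since $\langle\lambda,y_v\rangle=t$, the chain $\sum_va_v$ lies in $\{\langle\lambda,h\rangle<t+r_0\}$, and
$$r_0\le\tau_k+\dots+\tau_{k-p+1}+p\varepsilon.$$
As $\varepsilon$ is arbitrary, (18) follows. ∎

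**Corollary 2:** All barriers of all strictly positively weighted sums vanish if and only if $\gamma=0$ and every nonempty set $\{h<y\}$ has the homology of a point modulo 2.

**Corollary 3:** Suppose that $A$ is a convex subset of a linear topological space and that the criteria are continuous, quasi-convex and bounded below. Then
$$\max_{0\le k\le p-2}\beta_k\ \le\ \gamma\ \le\ \beta_0+\dots+\beta_{p-2}. \tag{24}$$
In particular, $\gamma=\beta_0$ when $p=2$.

**Proof:** The sets $\{h<y\}$ are convex, so $\tau_k=0$ for $k\ge0$. Apply (18) and (10). ∎

## Conclusion

The barriers depend on how a problem is formulated, whereas the gap depends only on $h(A)$. For a given formulation, (10) may therefore be far from an equality. Every problem, however, has a formulation for which it is accurate to a factor $p-1$. Replace $A$ by $\{z\in E^p\mid z\ge h(x)\text{ for some }x\in A\}$, with the identity as criterion. The gap is unchanged. Any compact subset of the new set $\{z<y\}$ contracts within it along segments to a common upper bound, so $\tau_k=0$ for $k\ge0$ and (24) holds.

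When the barriers are positive, our estimates concern the values of the criteria and give no information on distances in $A$. We also give no general method of computing barriers. As Section II shows, it may suffice to exhibit one contraction for each weight, with no relation required between the contractions for different weights.

## References

1. Da Cunha, N. O. and Polak, E., "Constrained Minimization under Vector-Valued Criteria in Linear Topological Spaces," in *Mathematical Theory of Control*, Academic Press, New York, 1967.
2. Arrow, K. J., Barankin, E. W. and Blackwell, D., "Admissible Points of Convex Sets," in *Contributions to the Theory of Games II*, Princeton University Press, 1953, pp. 87–91.
3. Sion, M., "On General Minimax Theorems," *Pacific J. Math.*, Vol. 8, 1958, pp. 171–176.
4. Debreu, G., "A Social Equilibrium Existence Theorem," *Proc. Nat. Acad. Sci. USA*, Vol. 38, 1952, pp. 886–893.
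5. Ricceri, B., "Some Topological Mini-Max Theorems via an Alternative Principle for Multifunctions," *Arch. Math.*, Vol. 60, 1993, pp. 367–377.
6. Chandrasekaran, V., Duff, T., Rodriguez, J. I. and Shu, K., "Lagrangian Dual Sections: A Topological Perspective on Hidden Convexity," preprint, 2025.
7. Aubin, J.-P. and Ekeland, I., "Estimates of the Duality Gap in Nonconvex Optimization," *Math. Oper. Res.*, Vol. 1, 1976, pp. 225–245.
8. Bi, Y. and Tang, A., "Duality Gap Estimation via a Refined Shapley–Folkman Lemma," *SIAM J. Optim.*, Vol. 30, 2020, pp. 1094–1118.
9. Eilenberg, S. and Montgomery, D., "Fixed Point Theorems for Multi-Valued Transformations," *Amer. J. Math.*, Vol. 68, 1946, pp. 214–222.
10. Michael, E., "Continuous Selections II," *Ann. of Math.*, Vol. 64, 1956, pp. 562–580.
11. Meshulam, R., "The Clique Complex and Hypergraph Matching," *Combinatorica*, Vol. 21, 2001, pp. 89–94.
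12. Govc, D. and Skraba, P., "An Approximate Nerve Theorem," *Found. Comput. Math.*, Vol. 18, 2018, pp. 1245–1297.
13. Aumann, G., "On a Topological Characterization of Compact Convex Point Sets," *Ann. of Math.*, Vol. 37, 1936, pp. 443–447.
14. Berkouk, N. and Petit, F., "Projected Distances for Multi-Parameter Persistence Modules," preprint, 2022.
15. Hatcher, A., *Algebraic Topology*, Cambridge University Press, 2002.
16. Spanier, E. H., *Algebraic Topology*, McGraw-Hill, New York, 1966.
17. Pólik, I. and Terlaky, T., "A Survey of the S-Lemma," *SIAM Review*, Vol. 49, 2007, pp. 371–418.
18. Burago, D., "Periodic Metrics," *Advances in Soviet Mathematics*, Vol. 9, 1992, pp. 205–210.
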